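\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\I}{\mathrm{I}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\CN}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{PCA by Determinant Optimization Obeys a Sharp\\ Local-to-Global Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) can be carried out by maximizing the volume of the
projected data. Hauser, Eftekhari and Matzinger proved that this non-convex program has no
spurious local maximizers, so that every suboptimal subspace has a better one nearby. We
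determine how much better. Within angle $r$ of any subspace, one can always close the
fraction $\sin^2 r$ of the gap to the optimal log-volume. This holds in every dimension,
with no assumption on spectral gaps, conditioning or the position of the subspace, and the
fraction is best possible for every $r$. We also prove an inequality of this kind, with
$r/3$ in place of $r$, for each elementary symmetric function of the projected covariance.
\end{abstract}

\section{Introduction}

Consider a mean-centred data matrix $A\in\RN^{m\times n}$, with one row for each of $m$
observations, and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Fix $1\le p<n$ with
$\sigma_p>0$. We write $\RN^{n\times p}_p$ for the set of $n\times p$ matrices of rank $p$,
and $A^*$ for the transpose of $A$. PCA projects the observations onto the range of a
$p$-leading right-singular factor $V_p$, whose columns are orthonormal right singular
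vectors for $\sigma_1,\dots,\sigma_p$. The classical justification is that this subspace
maximizes the trace of the projected covariance \cite{EY}. By eigenvalue interlacing it
maximizes the determinant too. That is, $V_p$ solves the program
\begin{equation}\label{program}
\arg\max\left\{g_d(X):\ X\in\RN^{n\times p}_p\right\},\qquad
g_d(X)=\frac{\det(X^*A^*AX)}{\det(X^*X)},
\end{equation}
whose objective depends only on $\range(X)$. Hauser, Eftekhari and Matzinger \cite{HEM}
showed that every local maximizer of Program \eqref{program} is global.

That theorem is qualitative. It leaves room for a subspace that is far from optimal while
everything within a sizeable distance is only negligibly better. For a method that evaluates
the objective to finite accuracy, such a plateau is as much of a trap as a local maximizer.
One might expect plateaus to appear when singular values cluster, when $A$ is
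ill-conditioned, or when $p$ is large. We show that they never do, and we find the exact
worst-case relation between local improvement and global suboptimality.

\section{Main Result and Prior Art}

Let $\angle(X,Y)\in[0,\pi/2]$ be the largest principal angle between $\range(X)$ and
$\range(Y)$. It is the Hausdorff distance between the unit spheres of the two subspaces,
measured in arc length, and hence satisfies the triangle inequality. For $1\le q\le p$, let
$e_q$ be the $q$-th elementary symmetric polynomial. For a square matrix, $e_q$ is applied to
the eigenvalues. Put
\[
g_q(X)=e_q\left((X^*X)^{-1}X^*A^*AX\right).
\]
Thus $g_1$ is the trace objective and $g_p=g_d$. By interlacing, $V_p$ maximizes every $g_q$.

\begin{theorem}\label{main}
Let $0<r<\pi/2$.
\begin{itemize}
\item[i)] For every $A$ and every $X\in\RN^{n\times p}_p$ there is $Y\in\RN^{n\times p}_p$
with $\angle(X,Y)\le r$ and
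\begin{equation}\label{sharp}
g_d(Y)\ \ge\ g_d(X)^{\cos^2r}\,g_d(V_p)^{\sin^2r}.
\end{equation}
\item[ii)] Part i) is sharp. For no fixed $n>p$ can the exponents in \eqref{sharp} be
replaced by $1-c$ and $c$ with $c>\sin^2r$. Moreover, for every $\gamma\in(0,1)$,
\[
\inf\ \max_{\angle(X,Y)\le r}\frac{g_d(Y)}{g_d(V_p)}=\gamma^{\cos^2r},
\]
where the infimum is over all dimensions and all $A,X$ with $g_d(X)=\gamma\,g_d(V_p)$.
\item[iii)] For every $A$, every $X\in\RN^{n\times p}_p$ and every $1\le q\le p$ there is
$Y\in\RN^{n\times p}_p$ with $\angle(X,Y)\le r$ and
\[
g_q(Y)^{1/q}\ \ge\ \cos^2(r/3)\,g_q(X)^{1/q}+\sin^2(r/3)\,g_q(V_p)^{1/q}.
\]
\end{itemize}
\end{theorem}

To interpret Part i), let $f_d=\ln g_d$, suppose that $g_d(X)>0$, and let
$\Delta_r(X)=\max_{\angle(X,Y)\le r}f_d(Y)-f_d(X)$ be the best gain available within angle
$r$. Then
\begin{equation}\label{twosided}
\Delta_r(X)\ \le\ f_d(V_p)-f_d(X)\ \le\ \frac{\Delta_r(X)}{\sin^2r}.
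\end{equation}
A local maximizer has $g_d(X)>0$, because $g_d$ vanishes on no open set, and it has
$\Delta_r(X)=0$ for small $r$. So \eqref{twosided} contains the result of \cite{HEM}. It also
has two consequences that the qualitative statement does not give.

First, the landscape tolerates arbitrary bounded errors. Let $\tilde f$ be any function with
$f_d-\nu\le\tilde f\le f_d+\nu$. If $X$ maximizes $\tilde f$ within angle $r$ of itself,
then $\Delta_r(X)\le2\nu$, so $f_d(X)$ is within $2\nu/\sin^2r$ of the optimum. Second, if
each step of a method gains at least $\alpha\Delta_r$, then the optimality gap contracts by
the factor $1-\alpha\sin^2r$ per step, for all data and from every start with $g_d>0$,
including saddle points. We make no claim about the cost of such a step.

The closest earlier work is that of Eftekhari and Hauser \cite{EH}. They extended the absence
of spurious local optima to all $g_q$, and also considered nonnegative combinations. When
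$\sigma_p>\sigma_{p+1}$, they bounded the ascending curvature of $g_d$ at its saddle points
in terms of $\sigma_p/\sigma_{p+1}$. Their statements concern exact stationary points,
whereas Theorem \ref{main} applies at every point and every radius. Robust strict saddle
estimates \cite{GHJY} are known for matrix factorization \cite{Jin} and for trace objectives
\cite{LTW}, with parameters that depend on the spectrum. Alimisis and Vandereycken
\cite[Proposition 8]{AV} proved that the trace objective is weakly quasi-convex, up to sign.
Their proof splits the optimality gap into one nonnegative term for each principal angle
between $X$ and $V_p$, and the trace analogue of Part i) follows easily from that splitting.
For the determinant the angles interact, and the geodesic from $X$ to $V_p$ can start
downhill; see Section \ref{examples}. To our knowledge, no bound independent of the data and
the dimension was previously available for $g_q$ with $q\ge2$.

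Three of our tools have precedents elsewhere. The determinant formula in Lemma \ref{relax} is
a form of the particle-hole transformation for determinantal processes \cite{BOO}. Rounding a
relaxed solution by convexity, one direction at a time, is the idea behind pipage rounding
\cite{AS}. Lemma \ref{slope} is a relative of the bounds on Ritz values by a residual times
the tangent of an angle; see \cite{MSZ}. The sharp constant comes from the choice of relaxed
point in Lemma \ref{segment} and the determinant inequality of Theorem \ref{detineq}.

\section{Technical Details}

We first fix notation. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral,
Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. Let $M=A^*A$, with
eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The subspaces within angle $r$ of $X$ form a
compact set, so Parts i) and iii) are preserved under limits of $M$. They are also invariant
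under scaling of $M$. In proving them we may therefore assume that
\begin{equation}\label{normal}
\lambda_p>1>\lambda_{p+1}\ge\lambda_n>0.
\end{equation}
We may also assume that $\range(X)$ differs from $\mathcal V=\range(V_p)$.

Take $X$ with orthonormal columns. The singular value decomposition of $V_p^*X$ provides an
orthonormal basis $v_1,\dots,v_p$ of $\mathcal V$, orthonormal vectors
$u_1,\dots,u_\ell\in\mathcal V^\perp$, and angles $\theta_1,\dots,\theta_\ell\in(0,\pi/2]$,
such that $\range(X)=\range(Y(\theta))$, where
\[
Y(\phi)=\left[\,\cos\phi_1\,v_1+\sin\phi_1\,u_1,\ \dots,\
\cos\phi_\ell\,v_\ell+\sin\phi_\ell\,u_\ell,\ v_{\ell+1},\dots,v_p\,\right],
\qquad\phi\in\RN^\ell.
\]
These vectors need not be eigenvectors of $M$. The columns of $Y(\phi)$ are orthonormal and
$Y(\phi)^*Y(\theta)$ is diagonal. Hence
\begin{equation}\label{box}
\max_j|\phi_j-\theta_j|\le r\quad\Longrightarrow\quad\angle(X,Y(\phi))\le r.
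\end{equation}
Define
\[
B_1=[v_i^*M^{-1}v_j]_{i,j\le\ell},\qquad B_2=[u_i^*Mu_j]_{i,j\le\ell},\qquad
B=\begin{bmatrix}B_1&0\\0&B_2\end{bmatrix},\qquad D=\I-B.
\]
By \eqref{normal} we have $0\prec B\prec\I$. For $z\in\CN^\ell$ let
\[
K(z)=\begin{bmatrix}\diag(\re z)&\diag(\im z)\\-\diag(\im z)&\diag(\re z)\end{bmatrix},
\qquad P(z)=\det(\I-DK(z)).
\]
The map $K$ is a homomorphism of real algebras, where $\CN^\ell$ has the entrywise product.
Scalar functions of vectors are likewise applied entrywise. Finally, let
\[
c(\phi)=\tfrac12\left(1-e^{-2\iu\phi}\right)=\frac{\iu\tan\phi}{1+\iu\tan\phi}
=\frac1{1-\iu\cot\phi},
\]
the last two expressions being valid where they are defined. The curve $c$ traces the
boundary of the disc $\mathbb D=\{z\in\CN:|z-\frac12|\le\frac12\}$.

The first lemma shows that $P$ extends the objective from a product of circles to a product
of discs, in a way that permits rounding.

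\begin{lemma}\label{relax}
We have $g_d(Y(\phi))=g_d(V_p)\,P(c(\phi))$ for all $\phi\in\RN^\ell$. On $\mathbb D^\ell$,
the function $P$ is convex in each variable $z_j$ separately.
\end{lemma}

\paragraph{Proof:}
By continuity we may assume that $T=\diag(\tan\phi)$ is finite. Let
$L=[v_i^*Mv_j]_{i,j\le p}$. Since $\mathcal V$ is invariant under $M$, we have $v_i^*Mu_j=0$,
$\det L=g_d(V_p)$, and $B_1$ is the leading $\ell\times\ell$ block of $L^{-1}$. Therefore
\[
g_d(Y(\phi))=\det\left(L+\begin{bmatrix}TB_2T&0\\0&0\end{bmatrix}\right)\prod_j\cos^2\phi_j
=g_d(V_p)\,\frac{\det(\I+B_1TB_2T)}{\det(\I+T^2)}.
\]
With $S=K(\iu\tan\phi)$, the last fraction equals
\[
\frac{\det(\I+BS)}{\det(\I+S)}=\det\left(\I-DS(\I+S)^{-1}\right)=P(c(\phi)).
\]

Next, write $P(z)=\det(D)\det(D^{-1}-K(z))$. The variable $z_j$ occurs only in the
$2\times2$ principal block of $K(z)$ with indices $j,\ell+j$, and that block has determinant
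$|z_j|^2$. As a function of $z_j$, the polynomial $P$ is thus a real affine function plus
$\det(D)\det(N_j)|z_j|^2$, where $N_j$ is obtained from $D^{-1}-K(z)$ by deleting these two
rows and columns. (The empty determinant is $1$.) Since $D^{-1}\succ\I$ and $\re z_i\le1$ for
all $i$, the real matrix $N_j$ has positive definite symmetric part. Hence $\det N_j>0$,
which proves convexity.\hfill$\square$

\begin{lemma}\label{segment}
Let $R=K(-\iu\cot\theta)$, which is skew-symmetric, and let $t=\sin^2r$ and $\tau=1+\tan r$.
Then
\[
\frac{g_d(X)}{g_d(V_p)}=\frac{\det(B+R)}{\det(\I+R)},\qquad
\max_{\angle(X,Y)\le r}\frac{g_d(Y)}{g_d(V_p)}\ \ge\
\frac{\det(B+tD+\tau R)}{\det(\I+\tau R)}.
\]
\end{lemma}

\paragraph{Proof:}
The equality follows from Lemma \ref{relax} and $K(c(\theta))=(\I+R)^{-1}$. For the
inequality, define $\theta_j'\in(0,\theta_j]$ by $\cot\theta_j'=\tau\cot\theta_j$, and put
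$z_j=(1-t)c(\theta_j')\in\mathbb D$. Then $K(z)=(1-t)(\I+\tau R)^{-1}$, so the right-hand
side of the inequality is $P(z)$.

We claim that $z_j$ lies in the convex hull of the arc $\{c(\phi):|\phi-\theta_j|\le r\}$.
This hull is the circular segment
\[
\left\{w\in\mathbb D:\ \re\left((1-2w)e^{2\iu\theta_j}\right)\ge\cos2r\right\}.
\]
Since $1-2z_j=t+(1-t)e^{-2\iu\theta_j'}$ and $\cos2r=1-2t$, the claim reads
$t\cos2\theta_j+(1-t)\cos2(\theta_j-\theta_j')\ge1-2t$, or equivalently
\[
(1-t)\sin^2(\theta_j-\theta_j')\le t\cos^2\theta_j.
\]
This holds because
\[
\sin(\theta_j-\theta_j')=\sin\theta_j\sin\theta_j'\,(\cot\theta_j'-\cot\theta_j)
=\tan r\,\cos\theta_j\sin\theta_j'.
\]
By separate convexity, we can now replace $z_1,\dots,z_\ell$, one after another, by points
$c(\phi_j)$ of their arcs without decreasing $P$. Lemma \ref{relax} and \eqref{box} show that
$Y(\phi)$ has the required properties.\hfill$\square$

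\medskip
To compare the two ratios of determinants in Lemma \ref{segment}, we need a scalar estimate.
For $0<t<1$ put
\[
\kappa(t)=\frac1{2\sqrt t\,(\sqrt t+\sqrt{1-t})}.
\]

\begin{lemma}\label{scalar}
Let $0<t<1$, let $\omega\in\CN$ satisfy $\re\omega\ge0$, and let
$\zeta=(\omega+1)/(\omega+t)$. Then
\[
\ln|\zeta|-(\re\zeta-1)\ \le\ \kappa(t)\int_t^12u\left(\im\frac1{\omega+u}\right)^2du.
\]
\end{lemma}

\paragraph{Proof:}
Denote the left-hand side by $\mathcal E$ and the integral by $\mathcal J$. Put $a=\re\zeta$
and $\chi=|\arg\zeta|$. The map $\omega\mapsto\zeta$ sends the closed right half-plane into
the closed disc with diameter $[1,1/t]$. Hence $a\ge1$ and
\begin{equation}\label{chi}
\cos\chi\ge\frac{2\sqrt t}{1+t}.
\end{equation}

We first bound $\mathcal J$ from below. Write $(\omega+t)/(1-t)=x+\iu y$, so that $x>0$ and
$\zeta=1+1/(x+\iu y)$. With $N(v)=(x+v)^2+y^2$ we have
\[
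a=1+\frac{x}{N(0)},\qquad \sin^2\chi=\frac{y^2}{N(0)N(1)}.
\]
Since $2v\le1+v^2$, we also have $N(v)\le N(0)+x+(1+x)v^2$, with equality at $v=1$.
Substituting $u=t+(1-t)v$ and using $u\ge v$ gives
\begin{equation}\label{Jbound}
(1-t)\mathcal J\ \ge\ \int_0^1\frac{2vy^2\,dv}{\left(N(0)+x+(1+x)v^2\right)^2}
=\frac{y^2}{(N(0)+x)N(1)}=\frac{\sin^2\chi}{a}.
\end{equation}

We next bound $\mathcal E$ from above. With $b=-\ln\cos\chi\ge0$ we have
$\mathcal E=b-(a-1-\ln a)$. The inequality $\ln a\le\frac12(a-1/a)$, valid for $a\ge1$, gives
$a(a-1-\ln a)\ge\frac12(a-1)^2$. Thus
\begin{equation}\label{Ebound}
a\mathcal E\le b+(a-1)b-\tfrac12(a-1)^2\le b+\tfrac12b^2\le e^b-1
=\frac{\sin^2\chi}{\cos\chi\,(1+\cos\chi)}.
\end{equation}
Combining \eqref{chi}, \eqref{Jbound} and \eqref{Ebound}, we obtain
\[
\mathcal E\le\frac{(1-t)(1+t)^2}{2\sqrt t\,(1+\sqrt t)^2}\,\mathcal J.
\]
The factor in front of $\mathcal J$ is at most $\kappa(t)$, because both
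$(1-t)(1+t)^2=(1-t^2)(1+t)$ and $\sqrt t+\sqrt{1-t}$ are at most $1+\sqrt t$.\hfill$\square$

\begin{theorem}\label{detineq}
Let $B$ be a real symmetric matrix with $0\prec B\prec\I$, let $D=\I-B$, and let $R$ be a
real skew-symmetric matrix of the same size. For $0\le u\le1$ and $\tau>0$ define
\[
F(u,\tau)=\ln\det(\I+\tau R)-\ln\det(B+uD+\tau R).
\]
Then $F(\sin^2r,\,1+\tan r)\le\cos^2r\;F(0,1)$ for all $0<r<\pi/2$.
\end{theorem}

\paragraph{Proof:}
Both matrices have positive definite symmetric part, so $F$ is well defined and smooth. Note
that $F(1,\tau)=0$ for all $\tau$. The function $F$ need not be convex in $u$. We show that
increasing $\tau$ makes up for this.

Fix $\tau$, and let $\omega_j$ be the eigenvalues of $\Omega=D^{-1/2}(B+\tau R)D^{-1/2}$,
counted with multiplicity. They have positive real parts, and
$F(u,\tau)=\sum_j\ln|(\omega_j+1)/(\omega_j+u)|$. For $0<t<1$ and
$\zeta_j=(\omega_j+1)/(\omega_j+t)$ it follows that
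\begin{equation}\label{defect}
F(t,\tau)+(1-t)\,\partial_uF(t,\tau)=\sum_j\left(\ln|\zeta_j|-(\re\zeta_j-1)\right).
\end{equation}

Now let $B_u=B+uD$ and $\Pi=(B_u+\tau R)^{-1}$, and let $\Xi=\frac12(\Pi-\Pi^*)$. We have
$\partial_uF=-\trace(D\Pi)$, and therefore
\[
\tau\,\partial_\tau\partial_uF=\trace(D\,\Pi\,\tau R\,\Pi)
=\trace\left(D(\Pi-\Pi B_u\Pi)\right).
\]
From $\frac12(\Pi+\Pi^*)=\Pi B_u\Pi^*=\Pi^*B_u\Pi$ we see that the symmetric part of
$\Pi-\Pi B_u\Pi$ is $2\,\Xi B_u\Xi^*$. Since $B_u\succeq uD$, this gives
\[
\tau\,\partial_\tau\partial_uF=2\trace(D\,\Xi B_u\Xi^*)\ \ge\ 2u\,\|D^{1/2}\Xi D^{1/2}\|_F^2
\ \ge\ 2u\sum_j\left(\im\frac1{\omega_j+u}\right)^2.
\]
The last step is Schur's inequality: $D^{1/2}\Xi D^{1/2}$ is the skew part of
$D^{1/2}\Pi D^{1/2}=(\Omega+u\I)^{-1}$, so in a unitary basis that triangularizes $\Omega$
its diagonal entries are $\iu\im(\omega_j+u)^{-1}$. Integrate over $u\in[t,1]$ and use
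$\partial_\tau F(1,\tau)=0$. Together with \eqref{defect} and Lemma \ref{scalar}, this yields
\begin{equation}\label{pde}
F+(1-t)\,\partial_uF+\kappa(t)\,\tau\,\partial_\tau F\le0
\qquad\text{at every }(t,\tau)\in(0,1)\times(0,\infty).
\end{equation}

The curve $\tau(t)=1+\sqrt{t/(1-t)}$ satisfies $(1-t)\tau'(t)=\kappa(t)\tau(t)$. Along it,
the left-hand side of \eqref{pde} is $(1-t)^2$ times the derivative of $F(t,\tau(t))/(1-t)$.
This quotient is therefore nonincreasing on $(0,1)$, and it tends to $F(0,1)$ as $t\to0$.
Taking $t=\sin^2r$ finishes the proof.\hfill$\square$

\medskip
The next two lemmas are needed only for Part iii). The first moves $X$ away from the
subspaces that contain a vector orthogonal to $\mathcal V$. The second finds a steep direction
at every point away from those subspaces. We use the conventions $e_0=1$, and $e_k=0$ if $k$
is negative or exceeds the number of variables.

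\begin{lemma}\label{leave}
For $0<\rho\le\pi/4$ there is $Y_0$ with $\angle(X,Y_0)\le2\rho$,
$\angle(Y_0,V_p)\le\pi/2-\rho$ and $g_q(Y_0)\ge g_q(X)$.
\end{lemma}

\paragraph{Proof:}
Consider $g_q(Y(\phi))$ as a function of one angle $\phi_j$, and let
$y=\cos\phi_j\,v_j+\sin\phi_j\,u_j$. Choose an orthonormal basis $W=[w_1,\dots,w_{p-1}]$ of
the span of the other columns such that $W^*MW=\diag(\nu)$. Summing principal minors gives
\[
g_q(Y(\phi))=e_q(\nu)+e_{q-1}(\nu)\,y^*My-\sum_ie_{q-2}(\nu_{-i})\,(w_i^*My)^2,
\]
where $\nu_{-i}$ is $\nu$ without its $i$-th entry. This expression has the form
$\alpha_0+\alpha_1\cos2\phi_j+\alpha_2\sin2\phi_j$.

At $y=u_j$ its value is at most $e_q(\nu)+e_{q-1}(\nu)$, by \eqref{normal}. At $y=v_j$ its
value is at least this number, because $e_{q-2}(\nu_{-i})\le e_{q-1}(\nu)/\nu_i$ and
\[
v_j^*Mv_j-\sum_i\frac{(w_i^*Mv_j)^2}{\nu_i}
=\min_{\xi}\,(v_j+W\xi)^*M(v_j+W\xi)\ \ge\ \frac1{v_j^*M^{-1}v_j}\ \ge\ 1.
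\]
Here we applied the Cauchy--Schwarz inequality to $v_j^*(v_j+W\xi)=1$. Consequently
$\alpha_1\ge0$.

On the interval $|\phi_j-\pi/2|\le\rho$, the variable $s=\sin2\phi_j$ is monotone in
$\phi_j$, and the objective equals $\alpha_0-\alpha_1\sqrt{1-s^2}+\alpha_2s$. This is convex
in $s$, so it is maximized at an endpoint. Starting from $\phi=\theta$, move each angle that
lies in this interval to the better endpoint, one at a time. The result $Y_0=Y(\phi)$ has
$|\phi_j-\theta_j|\le2\rho$ and $|\cos\phi_j|\ge\sin\rho$ for all $j$.\hfill$\square$

\begin{lemma}\label{slope}
Let $h=(g_q/g_q(V_p))^{1/q}$ and suppose that $0<\angle(Y,V_p)<\pi/2$. Then there are
matrices $Y_\epsilon$ with $\angle(Y,Y_\epsilon)\le\epsilon$ such that, as
$\epsilon\downarrow0$,
\[
h(Y_\epsilon)\ge h(Y)+2\epsilon\,(1-h(Y))\cot\angle(Y,V_p)+o(\epsilon).
\]
\end{lemma}

\paragraph{Proof:}
After a change of basis, $[Y,Y_\perp]$ is orthogonal and $Y^*MY=\diag(\mu)$. Let
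$N=Y_\perp^*MY$, let $w_j=\partial_j\ln e_q(\mu)>0$, and let $G=N\diag(w)$. For every
$p\times p$ matrix $E$,
\begin{equation}\label{expand}
e_q(\diag(\mu)+E)=\sum_{J\subseteq\{1,\dots,p\}}\det(E_J)\,e_{q-|J|}(\mu_{J^c}),
\end{equation}
where $E_J$ is the principal submatrix indexed by $J$. Choose $Z$ with $\|Z\|\le1$ and
$\trace(G^*Z)=\|G\|_1$, and put $Y_\epsilon=Y+\epsilon Y_\perp Z$. Then
$\angle(Y,Y_\epsilon)\le\epsilon$, and the compression of $M$ to $\range(Y_\epsilon)$ is
$\diag(\mu)+\epsilon(N^*Z+Z^*N)+O(\epsilon^2)$. By \eqref{expand},
\begin{equation}\label{first}
h(Y_\epsilon)=h(Y)\left(1+2\epsilon\|G\|_1/q\right)+o(\epsilon).
\end{equation}

To bound $\|G\|_1$ from below, write $\mathcal V=\range(Y+Y_\perp T)$, where
$\|T\|=\tan\angle(Y,V_p)$. By invariance, $M(Y+Y_\perp T)=(Y+Y_\perp T)\Lambda$ for a matrix
$\Lambda$ with eigenvalues $\lambda_1,\dots,\lambda_p$. Multiplying by $Y^*$ shows that
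$\Lambda=\diag(\mu)+E$ with $E=N^*T$.

The singular value decomposition of $\diag(w)E=G^*T$ gives a factorization $G^*T=C_1C_2^*$
with $\|C_1\|_F^2=\|C_2\|_F^2=\|G^*T\|_1$. Let $d_j$ be the product of the lengths of the
$j$-th rows of $C_1$ and $C_2$. Then $\sum_jd_j\le\|G\|_1\|T\|$. The Cauchy--Binet formula
and the inequalities of Cauchy--Schwarz and Hadamard give
$|\det(G^*T)_J|\le\prod_{j\in J}d_j$. Hence $|\det E_J|\le\prod_{j\in J}\delta_j$ with
$\delta_j=d_j/w_j$, and \eqref{expand} implies $g_q(V_p)=e_q(\Lambda)\le e_q(\mu+\delta)$.

By the theorem of Marcus and Lopes \cite{ML}, $e_q^{1/q}$ is concave on the positive orthant.
Bounding it by its tangent plane at $\mu$, we get
\[
\frac1{h(Y)}\le1+\frac1q\sum_jw_j\delta_j\le1+\frac{\|G\|_1\|T\|}{q}.
\]
Thus $h(Y)\|G\|_1/q\ge(1-h(Y))/\|T\|$, and \eqref{first} gives the claim.\hfill$\square$

\paragraph{Proof of Theorem \ref{main}:}
\emph{Part i).} By Lemma \ref{segment} and Theorem \ref{detineq},
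\[
\max_{\angle(X,Y)\le r}\frac{g_d(Y)}{g_d(V_p)}\ \ge\ e^{-F(\sin^2r,\,1+\tan r)}
\ \ge\ e^{-\cos^2r\,F(0,1)}=\left(\frac{g_d(X)}{g_d(V_p)}\right)^{\cos^2r}.
\]

\emph{Part ii).} Take $M=\diag(\I_p,\beta\I_{n-p})$ with $0<\beta<1$. Then $g_d(V_p)=1$ and
\[
g_d(Y)=\prod_j\left(\beta+(1-\beta)\cos^2\phi_j\right),
\]
where the $\phi_j$ are the principal angles between $Y$ and $V_p$. Let $X$ have one such
angle equal to $\pi/2$ and the others zero, so that $g_d(X)=\beta$. If $\angle(X,Y)\le r$,
then $\angle(Y,V_p)\ge\pi/2-r$, and hence $g_d(Y)\le\beta\cos^2r+\sin^2r$. The first claim
follows because $\ln(\beta\cos^2r+\sin^2r)/\ln\beta\to\cos^2r$ as $\beta\to1$.

For the second claim, take $n=2p$, $\range(X)=\mathcal V^\perp$ and $\beta=\gamma^{1/p}$, so
that $g_d(X)=\gamma$. Now $\angle(X,Y)\le r$ forces $\phi_j\ge\pi/2-r$ for every $j$.
Therefore
\begin{equation}\label{twolevel}
g_d(Y)\le\left(\gamma^{1/p}\cos^2r+\sin^2r\right)^p.
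\end{equation}
The right-hand side tends to $\gamma^{\cos^2r}$ as $p\to\infty$, and Part i) supplies the
matching lower bound.

\emph{Part iii).} Let $\rho=r/3$, take $Y_0$ from Lemma \ref{leave}, and define
\[
\psi(s)=\min\left\{1-h(Y):\ \angle(Y_0,Y)\le s\right\},\qquad0\le s\le\rho.
\]
This function is nonnegative and nonincreasing, and $\psi(0)\le1-h(X)$. Every $Y$ in its
definition is within angle $3\rho=r$ of $X$. It thus suffices to show that
$\psi(\rho)\le\psi(0)\cos^2\rho$, and we may assume $\psi(\rho)>0$.

For $s<\rho$, a minimizer $Y$ satisfies $0<\angle(Y,V_p)\le\pi/2-(\rho-s)$. By Lemma
\ref{slope},
\[
\psi(s+\epsilon)\le\psi(s)\left(1-2\epsilon\tan(\rho-s)\right)+o(\epsilon).
\]
So $(\ln\psi)'(s)\le-2\tan(\rho-s)$ wherever this derivative exists. A nonincreasing function
is differentiable almost everywhere, and its increment is at most the integral of its
derivative. Hence
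\[
\ln\psi(\rho)-\ln\psi(0)\le-2\int_0^\rho\tan(\rho-s)\,ds=\ln\cos^2\rho,
\]
as required.\hfill$\square$

\section{Verification of Results on Examples}\label{examples}

We close with three examples in closed form. They show how the determinant differs from the
trace and where Theorem \ref{main} stops.

The first shows that Part i) cannot be proved by moving straight towards the optimum. Let
$n=4$, $p=2$ and $M=\diag(B_1^{-1},B_2)$, and consider the limiting case
\[
B_1=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
B_2=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
The formula in the proof of Lemma \ref{relax} becomes
\[
\frac{g_d(Y(\phi))}{g_d(V_p)}=\cos^2\phi_1\cos^2\phi_2+\tfrac14\sin^2(\phi_1-\phi_2).
\]
At $\theta=(\pi/2,\pi/4)$, its derivative along the geodesic $\phi=(1-s)\theta$ is $-\pi/16$
at $s=0$. By continuity, the derivative stays negative for nearby matrices with
$0\prec B_1,B_2\prec\I$ and nearby $\theta_1<\pi/2$. For such data the shortest path to the
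principal subspace initially loses volume.

The second concerns minimization, which is also covered by \cite{HEM,EH}. For
$M=\diag(1,\beta)$ with $0<\beta<1$, $p=1$ and $X=V_1$, the function $f_d$ can decrease by at
most $-\ln\cos^2r$ within angle $r$. Its gap to the minimum is $-\ln\beta$, which is
unbounded. So \eqref{twosided} has no data-independent counterpart for minimization.

The third concerns the nonnegative combinations considered in \cite{EH}. Suppose that
\eqref{sharp} held for all objectives $1+\epsilon g_d$, with exponents $1-c$ and $c$. Letting
$\epsilon\to0$ would give $g_d(Y)\ge(1-c)g_d(X)+c\,g_d(V_p)$ for some $Y$ within angle $r$.
Letting $\gamma\to0$ in \eqref{twolevel} then forces $c\le\sin^{2p}r$. So no dimension-free
inequality of this form covers that whole family.

We have not determined the best constant in Part iii). In the example behind
\eqref{twolevel}, every eigenvalue of the projected covariance is at most
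$\beta\cos^2r+\sin^2r$, so $r/3$ cannot be replaced by an angle in $(r,\pi/2]$. Whether it
can be replaced by $r$ for all $q$ remains open.

\end{document}
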